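\documentclass[pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{The}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}

\newcommand{\eM}{\mbox{$\epsilon$-machine}}
\newcommand{\eMs}{\mbox{$\epsilon$-machines}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sh}{\operatorname{H}}
\newcommand{\Ca}{C_q^{(\alpha)}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Too Close a Shave:\\
Convergence and Nonmonotonicity of Quantum Compression Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The q-machine encodes the causal states of a stochastic process in quantum
codewords of length $L$, at an entropic cost $C_q(L)$. This cost was expected to
fall monotonically, and to converge with a rate $r$ and a period set by the
pairwise-merger machine. For every finite \eM\ of infinite cryptic order, we give
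$C_q(L)-C_q(\infty)$ in closed form, up to an error exponentially smaller than
$r^L$. The formula needs no spectral assumptions and yields a necessary and
sufficient condition for the expected convergence law. Both expectations can
fail. Among R\'enyi costs of finite positive order, each holds for all such
machines exactly when the order is an integer greater than one. At every other
order, including von Neumann's, any decaying linear recurrence sequence occurs as
the first-order shape of a cost curve. Finally, for a family of processes with
growing state sets and alphabets, length-one codewords save asymptotically a
quarter of the classical cost, while all longer codewords save a vanishing
fraction.
\end{abstract}

\maketitle

\section{Introduction}

Predicting a stochastic process requires remembering something about its past.
Computational mechanics identifies what must be remembered, the causal state, and
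measures it by the statistical complexity $C_\mu$ \cite{Crut89,Shal01}. If Alice
has watched the process and wants Bob to share her predictions, $C_\mu$ is the
rate at which she must send him classical information.

Qubits can lower the price of letting Bob generate the future \cite{Gu12}.
Mahoney, Aghamohammadi, and Crutchfield introduced the \emph{q-machine}, a family
of encodings with one cost $C_q(L)\le C_\mu$ for each codeword length $L$
\cite{Maho16}. Which length should Alice use? The overlaps between her signal
states grow with $L$ until it reaches the cryptic order, and so that length was
taken to be the best. However, Jozsa and Schlienz had shown that larger overlaps
need not mean lower entropy in a general ensemble \cite{Jozs00}.
Reference~\cite{Maho16} therefore left the monotonicity of $C_q(L)$ open, after a
numerical survey found no exception.

Riechers, Mahoney, Aghamohammadi, and Crutchfield then computed the overlaps in
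closed form with their quantum pairwise-merger machine (QPMM) \cite{Riec16}. Their
analysis culminates, in Theorem~3 of the original version, in a \emph{ratio law}
for processes of infinite cryptic order. Written as a limit, it reads:
\begin{align}
\frac{C_q(L+\Psi)-C_q(\infty)}{C_q(L)-C_q(\infty)}\longrightarrow r^{\Psi}
\qquad (L\to\infty)~.
\label{eq:law}
\end{align}
Here $r$ is the spectral radius of the QPMM and $\Psi$ is the period of its slowest
modes. They calculated the coefficients of these modes when the QPMM is
diagonalizable away from eigenvalue zero and no eigenvalue of the ensemble decays
to zero. The law itself was asserted in general, with the expectation that the
limit is always approached from above.

The infinite-length encoding has since become a standard quantum model. It
underlies unitary simulators \cite{Bind18}, improves on the classical encoding in
every R\'enyi entropy \cite{Loom19}, and supplies upper bounds on quantum memory
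\cite{Sund26}. Models outside the q-machine family can do better
\cite{Loom19,Liu19}. To our knowledge, though, neither monotonicity within the
family nor the scope of Eq.~\eqref{eq:law} has been settled.

The following settles both for finite \eMs. Theorem~\ref{thm:expansion} gives an
expansion that covers every such machine of infinite cryptic order, including
those with Jordan blocks or linearly dependent limiting signal states. It says
exactly when Eq.~\eqref{eq:law} holds. Theorem~\ref{thm:realize} shows that
exceptions exist, since to first order the cost can follow any decaying linear
recurrence sequence. Theorem~\ref{thm:renyi} identifies $2,3,4,\ldots$ as the only
finite positive R\'enyi orders at which monotonicity or the ratio law is universal.
Theorem~\ref{thm:loss} shows that, on large alphabets, coding at the cryptic order
can forfeit almost all of the advantage available at length one.

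We first recall the two representations and describe how the overlaps converge.
Two three-state examples then exhibit the new effects. The four theorems follow in
turn, and we close with open questions. The appendices contain three supporting
proofs.

\section{Classical and Quantum Encodings}

\subsection{$\epsilon$-Machine}

\begin{Def}
A \emph{finite \eM} has a finite set of $n$ states, a finite alphabet, and
nonnegative labeled transition matrices $T^{(x)}$ whose sum is stochastic and
irreducible. Each row of each $T^{(x)}$ has at most one nonzero entry
\emph{(unifilarity)}, and any two states assign different probabilities to some
word.
\end{Def}

The states of such a machine are the causal states of the process it generates
\cite{Trav11}. We write $\pi$ for their stationary distribution, so that
$C_\mu=\Sh(\pi)$, where $\Sh$ is Shannon entropy. All logarithms are natural.

\subsection{q-Machine}

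The signal states at length $L$ are \cite{Maho16}:
\begin{align*}
\ket{\eta_i(L)}=\sum_{|w|=L}\sum_j\sqrt{\Pr(w,j\,|\,i)}\,\ket{w}\ket{j}~.
\end{align*}
Let $K_L(i,j)=\braket{\eta_i(L)|\eta_j(L)}$ be their overlap matrix, and let $V_x$
be the entrywise square root of $T^{(x)}$. Unifilarity gives:
\begin{align}
K_0=I~,\qquad K_{L+1}=\sum_x V_xK_LV_x^\top~.
\label{eq:rec}
\end{align}
This map preserves entrywise order, and $K_1\ge I$ entrywise. Hence the overlaps
are nondecreasing and converge to a matrix $K_\infty$. We have $K_{L+1}\ne K_L$
exactly when $L$ is less than the \emph{cryptic order} \cite[Thm.~1]{Riec16}. This
is the only property of the cryptic order that we use.

With $D=\operatorname{diag}(\pi)$, the Gram matrix $G_L=D^{1/2}K_LD^{1/2}$ has the
same nonzero spectrum as $\sum_i\pi_i\ket{\eta_i(L)}\bra{\eta_i(L)}$ \cite{Jozs00}.
For any positive semidefinite $X$, normalized or not, put $S(X)=-\tr(X\log X)$.

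\begin{Def}
For $0\le L\le\infty$, the \emph{quantum cost} and the \emph{R\'enyi cost} of order
$\alpha$ are:
\begin{align*}
C_q(L)=S(G_L)~,\qquad \Ca(L)=\frac{\log\tr G_L^\alpha}{1-\alpha}~.
\end{align*}
Orders $0$, $1$, and $\infty$ are defined by limits, so $C_q^{(1)}=C_q$. We write
$\Delta_\alpha(L)=\Ca(L)-\Ca(\infty)$ and $\Delta=\Delta_1$.
\end{Def}

\section{Overlap Deficits from the QPMM}

A \emph{pair-state} is an unordered pair of distinct states with positive limiting
overlap. Collect the pair-state overlaps at length $L$ in a vector $\kappa_L$.
Equation~\eqref{eq:rec} becomes $\kappa_{L+1}=Z\kappa_L+\kappa_1$, where the
nonnegative matrix $Z$ is the QPMM matrix of Ref.~\cite{Riec16} with its sink
removed. Since $\kappa_0=0$:
\begin{align}
\kappa_\infty-\kappa_L=Z^L\kappa_\infty~.
\label{eq:deficit}
\end{align}
All entries of $\kappa_\infty$ are positive. So $Z^L\to0$, and the spectral radius
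$r$ of $Z$ is less than one. Moreover, $r>0$ exactly when the cryptic order is
infinite.

Suppose $r>0$. Apply the Perron--Frobenius theorem to the irreducible diagonal
blocks of $Z$. It shows that $\xi/r$ is a root of unity for each eigenvalue $\xi$
of modulus $r$. Let $\Psi$ be the least common multiple of the orders of these
roots. Let $\nu$ be the size of the largest Jordan block of any such $\xi$.

\begin{Prop}
\label{prop:deficit}
Suppose $r>0$ and let $E_L=G_\infty-G_L$. There are $\varrho\in(0,r)$ and real
symmetric matrix polynomials $B_0,\ldots,B_{\Psi-1}$ such that:
\begin{align*}
E_L=r^LB_j(L)+O(\varrho^L)~,\qquad L\equiv j \pmod\Psi~.
\end{align*}
Each $B_j$ has degree exactly $\nu-1$. Its leading coefficient is entrywise
nonnegative and is supported on the pair-states.
\end{Prop}

\begin{proof}
Let $Z_\xi$ be the spectral projection of $Z$ at $\xi$. For a pair-state
$\{i,i'\}$, set:
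\begin{align}
B_j(x)_{ii'}=\sqrt{\pi_i\pi_{i'}}\sum_{|\xi|=r}\Bigl(\frac{\xi}{r}\Bigr)^{j}
\sum_{m=0}^{\nu-1}\binom{x}{m}\xi^{-m}
\bigl[(Z-\xi I)^mZ_\xi\kappa_\infty\bigr]_{\{i,i'\}}~,
\label{eq:B}
\end{align}
and set all other entries to zero. Conjugate eigenvalues give conjugate terms, so
$B_j$ is real. The expansion follows from Eq.~\eqref{eq:deficit} and the Jordan
decomposition of $Z^L$. Since $Z^L$ is nonnegative and $\kappa_\infty$ is positive,
$\|E_L\|$ is within constant factors of $\|Z^L\|$, and hence of $L^{\nu-1}r^L$.
This fixes the degree on every residue class. The leading coefficient is a limit
of the entrywise nonnegative matrices $E_L/(L^{\nu-1}r^L)$.
\end{proof}

So the slowest mode is always present in the overlaps. The question is how the
entropy responds to it.

\section{Two Three-State Processes}
\label{sec:examples}

Both examples have states $\mathsf A$, $\mathsf B$, and $\mathsf C$. With
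probability $1/2$ the machine stays where it is and emits a \emph{waiting symbol}.
Otherwise it chooses its next state $\sigma$ uniformly and emits $(x,\sigma)$. The
label $x\in\{1,2,3\}$ is independent of $\sigma$, with distribution
\begin{align*}
(a,\,0,\,1-a)~,\qquad(\tfrac12,\,\tfrac12,\,0)~,\qquad(0,\,a,\,1-a)
\end{align*}
from $\mathsf A$, $\mathsf B$, and $\mathsf C$, respectively. The stationary
distribution is uniform.

\subsection{Rising Cost}

Take $a=0.96$. Let $\mathsf A$ and $\mathsf C$ share one waiting symbol, and give
$\mathsf B$ another. For $L\ge1$, Eq.~\eqref{eq:rec} yields:
\begin{align*}
K_L(\mathsf A,\mathsf B)=K_L(\mathsf B,\mathsf C)=\sqrt{0.12}~,\qquad
y:=K_L(\mathsf A,\mathsf C)=0.04\,(1-2^{-L})~.
\end{align*}
The symmetry $\mathsf A\leftrightarrow\mathsf C$ splits $K_L$ into the blocks $1-y$
and $I+X$, where:
\begin{align*}
X=\begin{bmatrix}y&\sqrt{0.24}\\ \sqrt{0.24}&0\end{bmatrix}~.
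\end{align*}
As a function of $y$, the cost obeys
$3\,dC_q/dy=\log(1-y)-[\log(I+X)]_{11}$. Apply the inequality
$\log(1+x)\le x-x^2/2+x^3/3$, valid for $x>-1$, to the eigenvalues of $X$. For
$0\le y\le0.04$ it gives:
\begin{align*}
[\log(I+X)]_{11}\le y-\frac{y^2+0.24}{2}+\frac{y^3+0.48y}{3}<-0.07<\log(1-y)~.
\end{align*}
Therefore:
\begin{align*}
C_q(1)<C_q(2)<C_q(3)<\cdots<C_q(\infty)~.
\end{align*}
The cost approaches its limit from below. Three states is the fewest that permits
a rise. With two states and overlap $y$, the entropy is an increasing function of
$\det G_L=\pi_1\pi_2(1-y^2)$.

\subsection{Vanishing Eigenvalue}

Now take $a=1$ and let all three states share one waiting symbol. Then
$K_L=2^{-L}I+(1-2^{-L})K_\infty$, where $K_\infty$ is the overlap matrix of
$(1,0)$, $(1,1)/\sqrt2$, and $(0,1)$. The eigenvalues of $G_L$ are $(2-2^{-L})/3$,
$1/3$, and $2^{-L}/3$. So:
\begin{align}
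\Delta(L)=\frac{2^{-L}}{3}\bigl[1+(L+1)\log2\bigr]+O(4^{-L})~.
\label{eq:extraL}
\end{align}
Although $Z=I/2$ is diagonal, the decay carries an extra factor of $L$. It arises
because the entropy is not differentiable at the singular matrix $G_\infty$.

\section{Costs at Large Codeword Length}

To cover all machines we need a substitute for Taylor's theorem at a singular
matrix. By convention, $\log G$ is zero on the kernel of $G$.

\begin{Prop}
\label{prop:singular}
Fix a real positive semidefinite matrix $G$, and let $Q$ be the orthogonal
projection onto its kernel. Let $E$ be real, symmetric, and traceless, with $G-E$
positive semidefinite. Then $Y=-QEQ$ is positive semidefinite and, as
$\varepsilon=\|E\|\to0$:
\begin{align*}
S(G-E)-S(G)=\tr(E\log G)+\tr Y+S(Y)
+O\bigl(\varepsilon^2\log(1/\varepsilon)\bigr)~.
\end{align*}
\end{Prop}

\begin{proof}
See App.~\ref{app:singular}.
\end{proof}

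Now let $Q$ project onto the kernel of $G_\infty$. With $B_j$ from
Eq.~\eqref{eq:B}, define $Y_j(x)=-QB_j(x)Q$ and:
\begin{align}
F_j(x)=\tr\bigl[B_j(x)\log G_\infty\bigr]
+\Bigl(1+x\log\frac1r\Bigr)\tr Y_j(x)+S\bigl(Y_j(x)\bigr)~.
\label{eq:F}
\end{align}
The proof below shows that $Y_j(x)$ is positive semidefinite for large $x$, so that
$F_j$ is defined there.

\begin{The}
\label{thm:expansion}
For every finite \eM\ of infinite cryptic order there is $\varrho\in(0,r)$ such
that:
\begin{align}
C_q(L)-C_q(\infty)=r^LF_j(L)+O(\varrho^L)~,\qquad L\equiv j\pmod\Psi~.
\label{eq:expansion}
\end{align}
Call the residue $j$ \emph{exceptional} if $Y_j$ is a constant matrix and $F_j$,
which is then a polynomial, vanishes identically.
\begin{enumerate}
\item If $j$ is not exceptional, there are $c\ne0$, $a\in\mathbb Z$, and
$a'\in\{0,1\}$ such that, along $L\equiv j$:
\begin{align*}
\Delta(L)\sim c\,L^a(\log L)^{a'}r^L~,\qquad
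\frac{\Delta(L+\Psi)}{\Delta(L)}=r^\Psi+O(1/L)~.
\end{align*}
If $Y_j$ is nonzero of degree $\nu-1$, this case applies with $c>0$, $a=\nu$, and
$a'=0$.
\item If $j$ is exceptional, the ratio law \eqref{eq:law} fails along $L\equiv j$.
\end{enumerate}
\end{The}

\begin{proof}
We use Rellich's theorem: the eigenvalues of a real symmetric matrix that depends
analytically on one real parameter can locally be labeled so that they are
analytic \cite[Ch.~II, \S6]{Kato95}. Apply it to the matrix polynomial
$z^{\nu-1}Y_j(1/z)$ at $z=0$. For large $x$, each eigenvalue of $Y_j(x)$ is then
identically zero or of the form:
\begin{align*}
y_i(x)=x^{d_i}h_i(1/x)~,
\end{align*}
with $d_i\in\mathbb Z$, $h_i$ analytic at zero, and $h_i(0)\ne0$. By
Prop.~\ref{prop:deficit}, along $L\equiv j$ the matrix $Y_j(L)$ is exponentially
close to the positive semidefinite matrix $r^{-L}QG_LQ$. This forces $h_i(0)>0$.
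Hence $Y_j(x)$ is positive semidefinite for large $x$.

Apply Prop.~\ref{prop:singular} with $G=G_\infty$ and $E=E_L$. Its error is
$O(L^{2\nu-1}r^{2L})$. Next replace $E_L$ by $r^LB_j(L)$. By
Prop.~\ref{prop:deficit} and the continuity bound \eqref{eq:cont}, this costs
$O(L\varrho^L)$. Finally:
\begin{align*}
S(r^LY)=r^L\bigl[L\log(1/r)\tr Y+S(Y)\bigr]~.
\end{align*}
This proves Eq.~\eqref{eq:expansion}, after increasing $\varrho$ within $(0,r)$ to
absorb both errors.

Suppose $j$ is exceptional. Then $\Delta(L)=O(\varrho^L)$ along $L\equiv j$. The
ratio law would imply $|\Delta(L)|^{1/L}\to r$ along that class, which is
impossible.

Suppose $j$ is not exceptional. We have:
\begin{align*}
S\bigl(Y_j(x)\bigr)=-\sum_iy_i(x)\log h_i(1/x)-\log x\sum_id_iy_i(x)~.
\end{align*}
So $F_j=f+g\log x$, where $f$ and $g=-\sum_id_iy_i$ are meromorphic at infinity. If
$Y_j$ has degree $d\ge1$, then $\max_id_i=d$. The coefficient of $x^d$ in $g$ is
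then $-d\sum_{i:\,d_i=d}h_i(0)\ne0$. If $Y_j$ is constant, then $g=0$ and
$f=F_j\ne0$. In both cases $f$ and $g$ are not both zero.

Let $a$ be the highest power of $x$ occurring in $f$ or $g$. Put $a'=1$ if it
occurs in $g$, and $a'=0$ otherwise. Then $F_j\sim c\,x^a(\log x)^{a'}$ with
$c\ne0$, and $F_j'=O(x^{a-1}(\log x)^{a'})$. Consequently
$F_j(L+\Psi)/F_j(L)=1+O(1/L)$. The error in Eq.~\eqref{eq:expansion} is
exponentially smaller than $r^LF_j(L)$, so both claims pass to $\Delta$.

Last, suppose $Y_j$ is nonzero of degree $\nu-1$. Its leading coefficient is
positive semidefinite, so the middle term of Eq.~\eqref{eq:F} is asymptotic to a
positive multiple of $x^\nu$. The other two terms are $O(x^{\nu-1}\log x)$.
\end{proof}

Equation~\eqref{eq:extraL} is an instance of the last case. When $G_\infty$ is
invertible, only the first term of Eq.~\eqref{eq:F} survives. The ratio law then
holds exactly when none of the $\Psi$ polynomials $\tr[B_j(x)\log G_\infty]$ is
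zero. If also $\nu=1$, we recover the leading coefficients of Ref.~\cite{Riec16}.
The argument for the ratio law given there does not exclude their vanishing. We
show next that they can vanish.

\section{Prescribing the Cost Curve}
\label{sec:realize}

For invertible $G_\infty$, Taylor's theorem gives
$\Delta(L)=\tr(E_L\log G_\infty)+O(\|E_L\|^2)$. By Eq.~\eqref{eq:deficit}, the
first term is a decaying linear recurrence sequence. Which sequences occur? Up to a
positive factor, all of them do. A real linear recurrence sequence can be written
$w_L=y^\top R^{L-1}e_1$ for $L\ge1$. Here $R$ is a real companion matrix, whose
eigenvalues are the characteristic roots, and $e_1$ is the first coordinate
vector. Zero roots are allowed.

\begin{The}
\label{thm:realize}
Let $\alpha\in(0,\infty)\setminus\{2,3,4,\ldots\}$ and $0<r<1$. Let
$u_L=\beta r^L+w_L$, where $\beta\in\mathbb R$ and $w$ is a real linear recurrence
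sequence whose characteristic roots have modulus less than $r$. There is a constant
$C$ such that, for every sufficiently small $c>0$, some finite \eM\ has QPMM
spectral radius $r$, invertible $G_\infty$, and:
\begin{align}
\bigl|\Delta_\alpha(L)-c\,u_L\bigr|\le C\,c^2r^{2L}\qquad\text{for all }L\ge1~.
\label{eq:realize}
\end{align}
Its states and alphabet do not depend on $c$.
\end{The}

The construction needs two overlaps that move the entropy in opposite directions,
and a nonnegative system to drive them. Put $\phi_\alpha(x)=x^{\alpha-1}/(1-\alpha)$
for $\alpha\ne1$, and $\phi_1(x)=-\log x$. At an invertible Gram matrix $G$, the
derivative of the R\'enyi entropy with respect to the overlap of states $i\ne j$ is:
\begin{align}
\frac{2\alpha\sqrt{\pi_i\pi_j}}{\tr G^\alpha}\,\phi_\alpha(G)_{ij}~.
\label{eq:gradient}
\end{align}

\begin{Lem}
\label{lem:signs}
Let $\alpha$ be as in Thm.~\ref{thm:realize} and $m=\max\{2,\lceil\alpha\rceil\}$.
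Let $W$ be the symmetric matrix indexed by $0,\ldots,m$ with unit diagonal,
$W_{i,i+1}=t$, $W_{0m}=\tau$, and all other entries above the diagonal zero. For
suitable $t,\tau\in(0,1/4)$:
\begin{align*}
\phi_\alpha(W)_{01}<0<\phi_\alpha(W)_{0m}~.
\end{align*}
\end{Lem}

\begin{Lem}
\label{lem:positive}
Let $u$ be as in Thm.~\ref{thm:realize}. There are a nonnegative $d\times d$ matrix
$M$ with all row sums $r$, a vector $v\in(r,1)^d$, and a vector
$\ell\in\mathbb R^d$ such that $u_L=\ell^\top M^{L-1}v$ for all $L\ge1$.
\end{Lem}

Both lemmas are proved in App.~\ref{app:lemmas}, and both adapt known ideas.
Tridiagonal matrices were used in Ref.~\cite{John11} to produce negative entries in
noninteger powers. Writing a signed response as a difference of nonnegative ones is
a method of positive realization theory \cite{Benv99,Benv04}. The remaining
difficulty is that the driving states belong to the ensemble too, so their own
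entropy must be compensated.

\begin{proof}[Proof of Theorem~\ref{thm:realize}]
\emph{The machine.} The states are a hub $h$, main states $s_0,\ldots,s_m$, and
driving states $\sigma_i,\sigma_i'$ for $1\le i\le d$. A \emph{link} from one
ordered pair of states to another is a new symbol that only the two source states
emit. They emit it with the same probability, its \emph{weight}, and move to the
respective targets.

Take a small $\delta>0$ and a vector $p\in(0,\frac1{2d})^d$, to be chosen later.
Put $p'=\frac1{2d}\one-p$, where $\one$ is the all-ones vector. Introduce the
following links, omitting those of weight zero:
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Source & Target & Weight\\
\hline
$(s_i,s_{i+1})$, $1\le i<m$ & $(h,h)$ & $t$\\
$(s_0,s_1)$ & $(\sigma_i,\sigma_i')$ & $p_i$\\
$(s_0,s_1)$ & $(h,h)$ & $t-\delta\,p^\top v$\\
$(s_0,s_m)$ & $(\sigma_i,\sigma_i')$ & $p_i'$\\
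$(s_0,s_m)$ & $(h,h)$ & $\tau-\delta\,p'^\top v$\\
$(\sigma_i,\sigma_i')$ & $(\sigma_j,\sigma_j')$ & $M_{ij}$\\
$(\sigma_i,\sigma_i')$ & $(h,h)$ & $\delta\,(v-Mv)_i$\\
\hline
\end{tabular}
\end{center}
Since $(Mv)_i<r<v_i$, all links to $(h,h)$ have positive weight for small $\delta$.
A main state uses total probability at most $1/2+2\max\{t,\tau\}<1$. A driving
state uses at most $r+\delta<1$. Each of these states spends the remainder on a
private symbol that leads to $h$. The hub has $m+2$ equiprobable private symbols,
leading to $h,s_0,\ldots,s_m$. The machine is unifilar and irreducible, and the
private symbols distinguish all its states. So it is a finite \eM.

\emph{Stationary distribution.} Every main state has weight
$\pi_s=\pi_h/(m+2)$. The row vector of weights of the $\sigma_i$ solves
$z=\pi_s(p+p')^\top+zM$, and so does that of the $\sigma_i'$. Both therefore equal
$\frac{\pi_s}{2d}\one^\top(I-M)^{-1}$. In particular, $\pi$ depends on neither $p$
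nor $\delta$.

\emph{Overlaps.} States that share no symbol have zero overlap. For $L\ge1$ and
$1\le i<m$, the overlap of $(s_i,s_{i+1})$ is $t$. By Eq.~\eqref{eq:rec}, the
overlaps of the driving pairs satisfy $z_{L+1}=Mz_L+\delta(v-Mv)$ with $z_0=0$.
Hence $z_L=\delta(v-M^Lv)$. For $L\ge1$, put $v_L=M^{L-1}v$, whose entries lie in
$[0,r^{L-1}]$. The overlaps of $(s_0,s_1)$, of $(s_0,s_m)$, and of the driving
pairs are then:
\begin{align}
(t,\ \tau,\ \delta v)-\delta\,\bigl(p^\top v_L,\ p'^\top v_L,\ Mv_L\bigr)~.
\label{eq:overlaps}
\end{align}
So $K_\infty$ is the direct sum of $1$, $W$, and $d$ blocks of size two. It is
strictly diagonally dominant, and hence invertible. The matrix $Z$ is block
triangular with diagonal blocks $0$ and $M$, so its spectral radius is $r$.

\emph{Tuning.} Let $f$ be the R\'enyi entropy as a function of the $d+2$ overlaps
in Eq.~\eqref{eq:overlaps}. This function does not depend on $p$ or $\delta$, and
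it is smooth near $(t,\tau,0)$. Write its gradient at $(t,\tau,\delta v)$ as
$(-g,g',\gamma)$. Off the diagonal,
$\phi_\alpha(\pi_sW)=\pi_s^{\alpha-1}\phi_\alpha(W)$. So Eq.~\eqref{eq:gradient}
and Lemma~\ref{lem:signs} show that $g$ and $g'$ have positive limits as
$\delta\to0$. Also $\gamma\to0$, because $f$ is even in each driving overlap.
Taylor's theorem gives, uniformly in $L\ge1$, in $p$, and in small $\delta$:
\begin{align}
\Delta_\alpha(L)=\delta\,\bigl[gp-g'p'-M^\top\gamma\bigr]^\top v_L
+O(\delta^2r^{2L})~.
\label{eq:taylor}
\end{align}
The gradient does not depend on $p$, so we are free to set:
\begin{align*}
p=\frac{1}{g+g'}\Bigl(\frac{g'}{2d}\one+M^\top\gamma+\theta\ell\Bigr)~.
\end{align*}
For a small fixed $\theta>0$ and all small $\delta$, this vector lies in
$(0,\frac1{2d})^d$, as required. The bracket in Eq.~\eqref{eq:taylor} becomes
$\theta\ell$, and $\ell^\top v_L=u_L$. Taking $\delta=c/\theta$ proves
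Eq.~\eqref{eq:realize}.
\end{proof}

\begin{Cor}
\label{cor:shapes}
Fix $\alpha\in(0,\infty)\setminus\{2,3,\ldots\}$, for example $\alpha=1$, and let
$0<r^2<\omega<r<1$. Each of the following occurs for some finite \eM\ with QPMM
spectral radius $r$:
\begin{enumerate}
\item $\Ca(L)$ is strictly increasing for $L\ge1$.
\item $\Delta_\alpha(L+1)/\Delta_\alpha(L)\to\omega$, so the ratio law fails.
\item $\Delta_\alpha(L)$ takes both signs infinitely often on every infinite
arithmetic progression.
\item A prescribed finite length $L_0\ge1$ is the unique minimizer of $\Ca(L)$
over $0\le L\le\infty$.
\end{enumerate}
\end{Cor}

\begin{proof}
Apply Thm.~\ref{thm:realize} with $c$ small. For the first two items, take
$u_L=-r^L$ and $u_L=\omega^L$. For the third, take $u_L=\omega^L\cos L$. Then
$\Delta_\alpha(L)/(c\,\omega^L)=\cos L+o(1)$, and the values of $\cos L$ are dense
in $[-1,1]$ along every progression. For the fourth, take $u_{L_0}=-1$ and $u_L=0$
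otherwise. Length zero does not compete: the spectrum of $G_\infty$ majorizes its
diagonal $\pi$, so $\Delta_\alpha(0)\ge0$.
\end{proof}

The two kinds of failure differ in robustness. The ratio law for $C_q$ fails only
through the exact cancellation identified in Thm.~\ref{thm:expansion}. A strict
rise $C_q(L)<C_q(L+1)$ survives all small changes of the nonzero transition
probabilities.

\section{R\'enyi Costs}

The orders excluded from Thm.~\ref{thm:realize} are those at which
$\tr G^\alpha$ is a nonconstant polynomial in the overlaps, with nonnegative
coefficients. A related link between nonnegative amplitudes and R\'enyi entropies
appears in the study of many-body sign structure \cite{Grov15}. At these orders the
behavior expected in Refs.~\cite{Maho16,Riec16} holds without exception.

\begin{The}
\label{thm:renyi}
For $0<\alpha<\infty$ the following are equivalent:
\begin{enumerate}
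\item $\alpha\in\{2,3,4,\ldots\}$.
\item $\Ca(L)$ is nonincreasing in $L$ for every finite \eM.
\item $\Delta_\alpha(L+\Psi)/\Delta_\alpha(L)\to r^\Psi$ for every finite \eM\ of
infinite cryptic order.
\end{enumerate}
At these orders, $\Ca(L)$ decreases strictly until $L$ reaches the cryptic order.
If that order is infinite, there are constants $c_j>0$ such that:
\begin{align}
\Delta_\alpha(L)=c_j\,L^{\nu-1}r^L\bigl[1+O(1/L)\bigr]~,\qquad
L\equiv j\pmod\Psi~.
\label{eq:integer}
\end{align}
\end{The}

\begin{proof}
If the first statement fails, Corollary~\ref{cor:shapes} refutes the other two,
using machines of infinite cryptic order.

Let $\alpha\ge2$ be an integer. Then $\tr G^\alpha$ is a sum of products of entries
of $G$ along closed walks. For each $i\ne i'$ the sum includes
$G_{ii}^{\alpha-2}G_{ii'}^2$. Hence $\tr G_L^\alpha$ never decreases with $L$, and
it increases strictly whenever $K_{L+1}\ne K_L$. This proves the monotonicity
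claims. For the asymptotics, expand:
\begin{align*}
\Delta_\alpha(L)=\frac{\alpha}{\alpha-1}\,
\frac{\tr(G_\infty^{\alpha-1}E_L)}{\tr G_\infty^\alpha}+O(\|E_L\|^2)~.
\end{align*}
On every pair-state,
$(G_\infty^{\alpha-1})_{ii'}\ge\pi_i^{\alpha-2}(G_\infty)_{ii'}>0$. By
Prop.~\ref{prop:deficit}, the leading coefficient of $B_j$ therefore has positive
trace against $G_\infty^{\alpha-1}$. This gives Eq.~\eqref{eq:integer}, and the
ratio law follows.
\end{proof}

The two limiting orders are monotone as well. For $\alpha=\infty$, pass to the
limit along the integers. For $\alpha=0$, note that $K_1\preceq nK_0$ in the
semidefinite order. Equation~\eqref{eq:rec} preserves that order, so
$K_{L+1}\preceq nK_L$ and the rank cannot increase.

\section{Losing the Quantum Advantage}

The rises constructed so far are small. Could the cryptic order still be a nearly
optimal length? The next family shows that the loss can be a fixed fraction of
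$C_\mu$.

\begin{The}
\label{thm:loss}
There is a sequence of finite \eMs\ of cryptic order two, with $n\to\infty$ states
and growing alphabets, such that:
\begin{align*}
C_\mu&=\tfrac12\log n+O(\log\log n)~,\\
C_q(1)&=\tfrac38\log n+O(\log\log n)~,\\
C_q(L)&=\tfrac12\log n+O(\log\log n)\qquad(2\le L\le\infty)~.
\end{align*}
In particular, $C_q(1)/C_\mu\to3/4$ while $C_q(\infty)/C_\mu\to1$.
\end{The}

The construction uses a small set that contains translates of many subgroups, as
Kakeya-type sets do \cite{Kopp11}. Our set is the graph of the Gold power function,
whose differences are known to be well spread \cite{Nybe94}. It contains these
translates because squaring is additive in characteristic two. The same fact
underlies the locally correctable codes built from quadratic polynomials over
$\mathbb F_4$ \cite{Koth24}.

\begin{proof}
\emph{Two distributions.} Let $b$ be a large power of two and $N=b^b$. Let
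$\mathbb F$ be the field with $N$ elements, which contains $\mathbb F_b$. Note that
$(\log N)/b=\log b$. Put $A(x)=(x,x^{b+1})$, and let $\Gamma\subseteq\mathbb F^2$
be the additive group generated by these points. For $x,y\in\mathbb F$ and
$\lambda\in\mathbb F_b$, define:
\begin{align*}
w_{xy}(\lambda)=A(x)+A(x+\lambda y)
=\bigl(\lambda y,\ \lambda(x^by+xy^b)+\lambda^2y^{b+1}\bigr)~.
\end{align*}
The map $\lambda\mapsto w_{xy}(\lambda)$ is additive.

Choose $x$, $y$, and $\lambda$ independently and uniformly. Let $\mu_A$ be the law
of $A(x+\lambda y)$ and $\mu_w$ the law of $w_{xy}(\lambda)$. Then
$\Sh(\mu_A)=\log N$. The law $\mu_w$ is a mixture of the point mass at zero, with
weight $1/b$, and the convolution $\mu_A*\mu_A$.

That convolution is the law of $(y,\,x^by+xy^b+y^{b+1})$. For fixed $y\ne0$, the
second coordinate is a polynomial of degree $b$ in $x$, so it takes each value at
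most $b$ times. Thus:
\begin{align*}
\log N+(1-1/N)\log(N/b)\le\Sh(\mu_A*\mu_A)\le\log|\Gamma|\le2\log N~.
\end{align*}
The entropy of a two-component mixture is within $\log2$ of the weighted average
of the component entropies. Therefore:
\begin{align}
\Sh(\mu_w)=2\log N+O(\log b)~,\qquad \log|\Gamma|=2\log N+O(\log b)~.
\label{eq:entropies}
\end{align}

\emph{The machine.} The states are the characters $\chi:\Gamma\to\{\pm1\}$,
together with two states $+$ and $-$. So $n=|\Gamma|+2$.
\begin{itemize}
\item State $\chi$ draws $x,y\in\mathbb F$ uniformly. It emits the symbol
$(x,y,\chi\circ w_{xy})$, whose last component is a function on $\mathbb F_b$. It
then moves to $+$ or $-$ according to the sign $\chi(A(x))$.
\item State $-$ draws a character uniformly, emits its name, and moves to it.
\item State $+$ emits a private symbol and stays at $+$ with probability $1/b$.
Otherwise it acts as $-$ does.
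\end{itemize}
This machine is unifilar and irreducible. The first symbol distinguishes $+$ and
$-$ from each other and from the characters. Two distinct characters differ at
some $A(x)$. With this $x$ and $y=0$, they emit a common symbol and move to
opposite signs. Hence all states are distinguishable, and this is a finite \eM.

The characters have equal stationary weights. Their total weight is
$\bar\pi=1/2+O(1/b)$, because the mean return time to the set of characters is
$2+O(1/b)$. By Eq.~\eqref{eq:entropies}:
\begin{align*}
C_\mu=\bar\pi\log|\Gamma|+O(1)=\log N+O(\log b)~.
\end{align*}

\emph{The spectrum.} Characters have zero overlap with $+$ and $-$. Let
$o_L=K_L(+,-)$. Then $o_0=0$, and $o_L=\sqrt{1-1/b}$ for $L\ge1$. For characters
$\chi$ and $\chi'$, put $\psi=\chi\chi'$. Given $(x,y)$, they emit the same symbol
exactly when $\psi\circ w_{xy}$ is identically one. By additivity, the indicator of
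this event is $\mathbb E_\lambda\,\psi(w_{xy}(\lambda))$. So for $L\ge1$,
Eq.~\eqref{eq:rec} gives:
\begin{align*}
K_L(\chi,\chi')
&=\mathbb E_{x,y,\lambda}\Bigl[\psi\bigl(w_{xy}(\lambda)\bigr)
\Bigl(\frac{1+o_{L-1}}2+\frac{1-o_{L-1}}2\,\psi\bigl(A(x)\bigr)\Bigr)\Bigr]\\
&=\sum_{z\in\Gamma}\mu_L(z)\,\chi(z)\chi'(z)~,
\end{align*}
where, using $w_{xy}(\lambda)+A(x)=A(x+\lambda y)$:
\begin{align*}
\mu_L=\frac{1+o_{L-1}}2\,\mu_w+\frac{1-o_{L-1}}2\,\mu_A~.
\end{align*}
By orthogonality of characters, this block of $G_L$ has eigenvalues
$\bar\pi\mu_L(z)$. The other block has size two. Hence
$C_q(L)=\bar\pi\Sh(\mu_L)+O(1)$.

At $L=1$ the two components of $\mu_L$ have equal weight, and so:
\begin{align*}
C_q(1)=\tfrac12\cdot\tfrac12\,(2\log N+\log N)+O(\log b)
=\tfrac34\log N+O(\log b)~.
\end{align*}
For $L\ge2$ the weight of $\mu_A$ is $O(1/b)$, and so $C_q(L)=\log N+O(\log b)$.
Since $K_1\ne K_2=K_\infty$, the cryptic order is two. Finally,
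$\log n=2\log N+O(\log b)$ and $\log b=O(\log\log n)$.
\end{proof}

\section{Conclusion}

For a finite \eM\ of infinite cryptic order, the slowest QPMM mode always governs
the overlaps. It also governs every R\'enyi cost of integer order at least two. Its
effect on the von Neumann cost is given by Eq.~\eqref{eq:F}. That effect can have
either sign, can be enhanced by a factor of $L$, and can cancel. The ratio law
holds exactly when it cancels on no residue class. In practice, then, the codeword
length is a parameter to be optimized. Any positive length can be the best one, and
the infinite-length encoding can cost asymptotically a third more than the
length-one encoding.

Several questions remain. Is $C_q(\infty)/\inf_LC_q(L)$ bounded over all finite
\eMs\ with more than one state? Theorem~\ref{thm:loss} shows only that a bound
would be at least $4/3$. Our constructions also use many symbols, and we have not
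determined how large the loss can be on a binary alphabet. Finally, we obtained
exceptional residues by tuning probabilities. Can the transition graph alone force
them?

\appendix

\section{Entropy near a Singular Matrix}
\label{app:singular}

Consider positive semidefinite matrices $X$ and $X'$ of fixed size and bounded
norm, with $\|X-X'\|\le\delta\le1/2$. By Weyl's inequality, their ordered
eigenvalues differ by at most $\delta$. The modulus of continuity of $-x\log x$
then gives:
\begin{align}
|S(X)-S(X')|=O\bigl(\delta\log(1/\delta)\bigr)~.
\label{eq:cont}
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:singular}]
Let $\Pi=I-Q$. The matrices $Y=Q(G-E)Q$ and $G-\Pi E\Pi=\Pi(G-E)\Pi$ are positive
semidefinite and have orthogonal supports. Let $G^+$ be the pseudoinverse of $G$,
and put:
\begin{align*}
\Omega=QEG^+-G^+EQ~.
\end{align*}
This matrix is antisymmetric, has norm $O(\varepsilon)$, and satisfies
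$\Omega G-G\Omega=QE\Pi+\Pi EQ$. Conjugation by the orthogonal matrix $e^\Omega$
therefore removes the off-diagonal blocks to first order:
\begin{align*}
e^\Omega(G-E)e^{-\Omega}=(G-\Pi E\Pi)+Y+O(\varepsilon^2)~.
\end{align*}
By Eq.~\eqref{eq:cont}:
\begin{align*}
S(G-E)=S(G-\Pi E\Pi)+S(Y)+O\bigl(\varepsilon^2\log(1/\varepsilon)\bigr)~.
\end{align*}
On the range of $\Pi$ the matrix $G$ is positive definite, so Taylor's theorem
applies:
\begin{align*}
S(G-\Pi E\Pi)=S(G)+\tr(E\log G)+\tr(\Pi E)+O(\varepsilon^2)~.
\end{align*}
Since $\tr E=0$, we have $\tr(\Pi E)=\tr Y$, which completes the proof.
\end{proof}

\section{Ingredients for Prescribing the Cost}
\label{app:lemmas}

\subsection{Overlaps with Opposite Effects}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
For every $\alpha>0$ we have $\phi_\alpha'(x)=-x^{\alpha-2}$. So
$\phi_\alpha'(1)=-1$ and:
\begin{align*}
\phi_\alpha^{(m)}(1)=-\prod_{i=2}^m(\alpha-i)>0~,
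\end{align*}
because the last factor is negative and any others are positive. First take
$\tau=0$. Then $W=I+tJ$, where $J$ is the adjacency matrix of the path
$0,1,\ldots,m$. We have $(J^i)_{0m}=0$ for $i<m$, and $(J^m)_{0m}=1$. The power
series of $\phi_\alpha$ about $1$ gives:
\begin{align*}
\phi_\alpha(W)_{01}=-t+O(t^2)~,\qquad
\phi_\alpha(W)_{0m}=\frac{\phi_\alpha^{(m)}(1)}{m!}\,t^m+O(t^{m+1})~.
\end{align*}
Fix $t$ small enough that both entries have the stated signs. By continuity, the
signs persist for small $\tau>0$.
\end{proof}

\subsection{A Nonnegative Driver}

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
Write $w_L=y^\top R^{L-1}e_1$ and $U=R/r$. The spectral radius of $U$ is less than
one, so some power $U^N$ with $N\ge1$ maps the $\ell_1$ unit ball into itself. List
the vectors $\pm U^ke_i$, for $0\le k<N$ and all $i$, as $x_1,\ldots,x_d$, with
$x_1=e_1$ and $x_2=-e_1$. Their convex hull contains that ball. Each $Ux_i$ is
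either on the list or in the ball. So $Ux_i=\sum_jP_{ij}x_j$ for some stochastic
matrix $P$, and by induction $U^kx_i=\sum_j(P^k)_{ij}x_j$ for all $k\ge0$.

Put $M=rP$ and $v_i=(1+r)/2+\varepsilon\,y^\top x_i$, with $\varepsilon>0$ small
enough that every $v_i$ lies in $(r,1)$. The first two entries of $M^{L-1}v$ are:
\begin{align*}
\frac{1+r}{2}\,r^{L-1}\pm\varepsilon\,w_L~.
\end{align*}
A fixed linear combination of these two entries equals $\beta r^L+w_L$ for all
$L\ge1$. Its coefficients define $\ell$.
\end{proof}

\end{document}
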